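# Minimax Regret against Non-credible Auctions with Known Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who announces a second-price auction may instead charge the winner $\alpha_0d+(1-\alpha_0)b$, where $b$ is her bid and $d$ is the highest competing bid. Wang et al. (2023) studied a bidder with i.i.d. values who knows the distribution $G$ of $d$ and learns the credibility $\alpha_0$ from her own payments. They proved regret bounds of $O(\log^2T)$ and $\widetilde O(\sqrt T)$ under different assumptions on $G$, but only a constant lower bound.

We show that the minimax regret depends on the number of opponents. Suppose that $n$ opponents bid independently with positive Lipschitz densities on $[0,1]$, and that the bidder's mean value is positive. If $G$ is log-concave or the values have a bounded density, the minimax regret is $\Theta(1)$ for $n=1$, $\Theta(\log\log T)$ for $n=2$, and $\Theta(\log T)$ for $n\ge3$. For analytic densities and a fixed value, we determine the rate of every instance. When $n\ge3$, the rates that occur are exactly $\log T,T^{1/3},T^{2/5},T^{3/7},\ldots$ and $\sqrt T$. One untuned algorithm attains all these rates, and its regret is bounded under the assumptions of the earlier $O(\log^2T)$ result. Finally, we confirm a conjecture of Wang et al. by showing that their greedy algorithm has regret $O(\sqrt T\log T)$ for every $G$, continuous or not.

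## 1 Introduction

The winner of a sealed-bid second-price auction usually cannot verify the bid that set her price, so the seller can overcharge her. An advertiser who suspects this should shade her bids, by an amount that she has to learn from her bills.

Wang et al. (2023) modeled this problem with the price $p_t=\alpha_0d_t+(1-\alpha_0)b_t$. One of their settings isolates the cost of not knowing the seller: the distribution $G$ of the highest competing bid is known, and the credibility $\alpha_0$ is not. Their greedy algorithm has regret $O(\log^2T)$ if $G$ is smooth and log-concave with a density bounded above and away from zero. It has regret $\widetilde O(\sqrt T)$ if $G$ is continuous. They asked for near-optimal algorithms for general $G$, and conjectured that their algorithm also has low regret when $G$ is discontinuous. To our knowledge, their $\Omega(1)$ bound has remained the only lower bound in this setting.

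We find that the difficulty is decided by the auctions in which all opponents bid almost nothing. The winner's discount $b_t-p_t$ is then almost $\alpha_0b_t$, which nearly reveals $\alpha_0$. With one opponent such auctions are frequent enough to give bounded regret. With three or more they are too rare to improve the rate, and two is the critical number. The $O(\log^2T)$ result lies entirely in the easiest regime, since two independent opponents with bounded densities already give $G(x)=O(x^2)$.

### 1.1 Main Contributions

Table 1 lists the minimax rates. Each lower bound holds for a fixed $G$ and a fixed value distribution $F$, even if the bidder knows both and may bid arbitrarily high.

- For $G$ on $[0,1]$ with a polynomial lower tail (Assumption 3.1), we prove lower and upper bounds that differ by at most $O(\log T)$ on every instance. In all cases of Table 1 they can be made to match up to constants. In particular, the $\widetilde O(\sqrt T)$ bound cannot be improved polynomially, even for analytic $G$.
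- If the density of $G$ lies between $B_1>0$ and $B_2$ on $[0,1]$, we obtain regret at most $2(B_2/B_1)^2$. This closes the gap between $\Omega(1)$ and $O(\log^2T)$, without smoothness or log-concavity.
- For arbitrary $G$ and $F$, the algorithm of Wang et al. has regret $O(\sqrt T\log T)$ with an absolute constant.

**Table 1: Minimax regret, up to constant factors.**¹

| Instance | $n=1$ | $n=2$ | $n\ge3$ | Theorem |
|---|---|---|---|---|
| $G$ log-concave, or $F$ with bounded density | $1$ | $\log\log T$ | $\log T$ | 4.2 |
| Type $0$ ² | $1$ | $\log\log T$ | $\log T$ | 4.1, 4.3 |
| Type $m$, $1\le m<\infty$ ² | $1$ | $T^{\frac m{2m+1}}(\log T)^{-\frac{m+1}{2m+1}}$ | $T^{\frac m{2m+1}}$ | 4.1, 4.3 |
| Type $\infty$ ² | $1$ | $\sqrt{T/\log T}$ | $\sqrt T$ | 4.1, 4.3 |

¹ The $n$ opponents are independent with positive Lipschitz bid densities on $[0,1]$, and the bidder's mean value is positive.

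² Analytic densities and a fixed value. Every such instance has exactly one type, and every type occurs.

### 1.2 Related Work

**Bidding against a cheating seller.** Rothkopf and Harstad (1995) and Akbarpour and Li (2020) studied the seller's incentive to cheat. Our model is that of Wang et al. (2023), and we also use their monotonicity argument and first-order condition for the optimal bid. Foscari, Tullii, and Perchet (2026) considered a seller who manipulates feedback rather than payments. Aggarwal, Fikioris, and Zhao (2024) studied constrained bidding in mixtures of first-price and second-price auctions. In these last two works the competition is unknown, so their lower bounds do not apply here.

**Learning with few parameters.** Broder and Rusmevichientong (2012) identified $\log T$ and $\sqrt T$ regimes in parametric pricing, and Lattimore and Munos (2014) studied bounded regret in structured bandits. Greedy policies can be trapped at uninformative actions (Harrison, Keskin, and Zeevi 2012; Slivkins, Xu, and Zuo 2025). Our expected reward is affine in $\alpha_0$, so optimistic linear-bandit methods already give $\widetilde O(\sqrt T)$ regret for arbitrary $G$ (Abbasi-Yadkori, Pál, and Szepesvári 2011). The new point of Section 5 is that the greedy algorithm does so too.

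**Non-regular estimation.** The rates for estimating an endpoint of a support are classical, including the critical rate $(t\log t)^{-1/2}$ and the underlying Hellinger estimates (Woodroofe 1972; Ibragimov and Has'minskii 1981). Parameter-dependent supports also arise in auction econometrics (Hirano and Porter 2003). We carry these ideas over to observations that are censored by adaptively chosen bids. Lemma 2.1 adapts the threshold representation of scoring rules due to Schervish (1989).

## 2 Problem Formulation

In round $t=1,\ldots,T$, the bidder sees a value $v_t\sim F$ on $[0,1]$ and bids $b_t\in\mathbb R_+$. The highest competing bid is $d_t\sim G$ on $\mathbb R_+$. All values and competing bids are independent, and we assume $\mathbb Ev>0$. If $b_t\ge d_t$, she pays $p_t=\alpha_0d_t+(1-\alpha_0)b_t$ and earns $r_t=v_t-p_t$. Otherwise $r_t=0$.

**Information structure.** The bidder knows $G$ but not $\alpha_0\in[0,1]$. Feedback is bandit: she sees whether she won and what she paid. Equivalently, she sees the allocation and the discount
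$$y_t=\alpha_0(b_t-d_t)_+ .$$
We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds and the strategy's random seed.

**Bidding strategy and regret.** Let $I(b)=\int_0^bG(x)\,dx=\mathbb E(b-d)_+$. Under credibility $a$, the expected reward is
$$r(v,b,a)=(v-b)G(b)+aI(b).$$
No bid above $v$ is better than $v$, and $r$ is upper semicontinuous in $b\in[0,v]$. Let $b^*(v,a)$ be the largest maximizer in $[0,v]$. This definition gives
$$b^*(v,a)\le b^*(v',a')\quad\text{if }v\le v'\text{ and }r(v',\cdot,a')-r(v,\cdot,a)\text{ is non-decreasing on }[0,v].\tag{1}$$
In particular, $b^*$ is non-decreasing in both arguments. Define
$$\mathrm{Regret}(\pi,\alpha_0)=\mathbb E\sum_{t=1}^T\big[r(v_t,b^*(v_t,\alpha_0),\alpha_0)-r(v_t,b_t,\alpha_0)\big],\qquad R_T=\inf_\pi\sup_{\alpha_0\in[0,1]}\mathrm{Regret}(\pi,\alpha_0).$$
The infimum allows strategies that depend on $G$, $F$ and $T$. The algorithms below use only $G$. Unless stated otherwise, constants $c,C>0$ and asymptotic notation may depend on $G$ and $F$, but not on $T$ or $\alpha_0$.

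**Thresholds.** Let $J(a)=\mathbb E\,I(b^*(v,a))\in[0,1]$, and put $J(a)=J(1)$ for $a>1$. For $j\in[J(0),J(1)]$, let $\theta(j)=\inf\{a\ge0:J(a)\ge j\}$. Since $J$ is non-decreasing,
$$J(a)<j\ \Rightarrow\ a\le\theta(j),\qquad J(a)\ge j\ \Rightarrow\ a\ge\theta(j).\tag{2}$$
The next lemma, proved in Appendix A, says that a bid implicitly guesses on which side of each $\theta(j)$ the credibility lies.

**Lemma 2.1.** *Let $b(\cdot)$ be a bid function with $\mathbb E\,b(v)<\infty$, and let $\iota=\mathbb E\,I(b(v))$. Its one-round regret under credibility $\alpha$ is at least*
$$D(\alpha,\iota)=\int_{J(0)}^{J(1)}\Big[(\alpha-\theta(j))_+\,\mathbb I\{\iota<j\}+(\theta(j)-\alpha)_+\,\mathbb I\{\iota\ge j\}\Big]dj .$$
*Equality holds if $b(\cdot)=b^*(\cdot,a)$ for some $a\in[0,1]$.*

## 3 Learning with a Polynomial Lower Tail

We first prove general bounds, from which the rates will follow. The proofs are in Appendix A.

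**Assumption 3.1.** $G$ is supported on $[0,1]$ with density $g(x)=x^{\kappa-1}q(x)$, where $\kappa\ge1$ and $q$ is positive and Lipschitz on $[0,1]$.

For $n$ independent opponents with positive Lipschitz densities on $[0,1]$, this holds with $\kappa=n$. Indeed, $G=\prod_iG_i$, and each $G_i(x)/x$ is positive and Lipschitz.

Two functions govern the regret. For $0<u\le1$, let
$$h(u)=\begin{cases}u^\kappa,&\kappa<2,\\ u^2\log(e/u),&\kappa=2,\\ u^2,&\kappa>2,\end{cases}$$
and let $h(u)=1$ for $u>1$. Detecting a relative error $u$ in the credibility takes about $1/h(u)$ rounds, so we put $N_T(u)=\min\{T,1/h(u)\}$. The effect of such an error on the optimal bids is measured by
$$\omega(u)=\sup_{a>0}\ a\,[J(a+au)-J(a)].$$

**Theorem 3.2.** *Under Assumption 3.1, for every $T\ge2$,*
$$c\sup_{0<\ell\le1}\frac{\omega(\ell)}{\ell}\int_0^\ell uN_T(u)\,du\ \le\ R_T\ \le\ C\int_0^1\omega(u)N_T(u)\,du .$$
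*Algorithm 1 attains the upper bound, which is at most $O(\log T)$ times the lower bound.*

The lower bound applies Le Cam's two-point method (Tsybakov 2009) at every threshold of Lemma 2.1. It rests on the following estimate, where $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

**Lemma 3.3.** *Under Assumption 3.1, consider two positive credibilities with ratio $1+u$, where $0<u\le1$. For every bid $b\ge0$, the two laws of the one-round feedback satisfy*
$$H^2\le C\big(h(u)+u(b-1)_+\big).$$

The second term appears because a bid above $1$ exposes the upper endpoint of $G$. The proof of Theorem 3.2 shows that such bids cost too much to defeat the lower bound.

For the upper bound, observe that at $a=\alpha_0$ the ratio $y_t/(ab_t-y_t)$ equals $(b_t-d_t)_+/d_t$. Algorithm 1 matches this statistic to its mean, which gives a large weight to auctions with weak competition.

> **Algorithm 1: Greedy bidding with relative margins**
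>
> **Input:** $G$. Let $w(b)=\mathbb E[(b-d)_+/d]\in[0,\infty]$.
>
> **For** $t=1,2,\ldots$:
>
> 1. Let $\underline a_t=\max\{y_s/b_s:s<t,\ y_s>0\}$, where $\max\emptyset=0$.
> 2. Compute
> $$\hat\alpha_t=\min\Big\{1,\ \inf\Big\{a>\underline a_t:\sum_{s<t,\ y_s>0}\frac{y_s}{ab_s-y_s}\le\sum_{s<t}w(b_s)\Big\}\Big\}.$$
> 3. Observe $v_t$ and bid $b_t=b^*(v_t,\hat\alpha_t)$.

**Lemma 3.4.** *Under Assumption 3.1, for all $\alpha_0>0$, $u>0$ and $t\ge1$, Algorithm 1 satisfies*
$$\mathbb P\big(|\hat\alpha_t-\alpha_0|\ge u\alpha_0\big)\le2e^{-c(t-1)h(u)} .$$

## 4 Learning against One, Two and Many Opponents

We now derive the rates in Table 1. The proofs are in Appendix B.

**One opponent.** The first result has weaker hypotheses than Theorem 4.3 of Wang et al. (2023).

**Theorem 4.1.** *Suppose that $G$ has a density with $0<B_1\le g\le B_2$ on $[0,1]$. Then Algorithm 1 has regret at most $2(B_2/B_1)^2$ for all $F$, $\alpha_0$ and $T$.*

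**More opponents.** From $\kappa=2$ on, no instance admits bounded regret.

**Theorem 4.2.** *Under Assumption 3.1,*
$$R_T=\begin{cases}\Omega(1),&\kappa<2,\\ \Omega(\log\log T),&\kappa=2,\\ \Omega(\log T),&\kappa>2.\end{cases}$$
*If $G$ is log-concave or $F$ has a bounded density, Algorithm 1 attains these rates.*

For example, two opponents who bid uniformly on $[0,1]$ give $R_T=\Theta(\log\log T)$ for every $F$ with positive mean.

**Analytic instances.** Without the last conditions, the optimal bid may react sharply to the credibility. Call an instance *analytic* if Assumption 3.1 holds, $q$ is real analytic on $[0,1]$, and $v_t\equiv v>0$. The optimal bid solves $\phi(b)=a$, where
$$\phi(b)=1-(v-b)g(b)/G(b).$$
The instance has *type $\infty$* if $b^*(v,\cdot)$ has a jump in $(0,1)$. Otherwise it has *type $m$*, where $2m+1$ is the largest order of the zero of $\phi-a$ at $b^*(v,a)$ over $a\in(0,1)$. The proof below shows that this order is finite and odd.

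**Theorem 4.3.** *Consider an analytic instance with $\kappa\ge2$. Put $\delta_T=(T\log T)^{-1/2}$ if $\kappa=2$, and $\delta_T=T^{-1/2}$ if $\kappa>2$.*

1. *For type $0$, $R_T=\Theta(\log\log T)$ if $\kappa=2$, and $R_T=\Theta(\log T)$ if $\kappa>2$.*
2. *For type $m$ with $1\le m<\infty$, $R_T=\Theta\big(T\delta_T^{\,1+1/(2m+1)}\big)$.*
3. *For type $\infty$, $R_T=\Theta(T\delta_T)$.*

*Algorithm 1 attains each of these rates.*

Explicit examples show that every type occurs.

**Proposition 4.4.** *Let $\kappa\ge1$, $v_t\equiv1$ and $G(x)=\exp\big(-\int_x^1dy/\rho(y)\big)$. The choice*
$$\rho(x)=2(1-x)-2(1-2x)^{2m+1}e^{(4m+1-1/(2\kappa))x}$$
*gives an analytic instance of type $m$, for each integer $m\ge0$. The choice*
$$\rho(x)=x/\kappa+16x^2(1-x)\big(1+16(1-2x)^2\big)$$
*gives one of type $\infty$. If $\kappa=n$ is an integer, each $G$ is the law of the highest of $n$ i.i.d. bids with a positive analytic density on $[0,1]$. If $1<\kappa<2$, the second instance has $R_T=\Theta(T^{1-1/\kappa})$.*

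Thus three identical opponents with a known analytic bid density can force $\Omega(\sqrt T)$ regret. Once non-integer $\kappa$ is allowed, every exponent in $[0,1/2]$ is the minimax exponent of some fixed instance.

## 5 Learning with an Arbitrary Known $G$

We now drop all assumptions on $G$. Algorithm 4.1 of Wang et al. (2023) bids $b_1=1$, and then bids $b_t=b^*(v_t,\widetilde\alpha_t)$, where
$$\widetilde\alpha_t\in\arg\min_{a\in[0,1]}\Big|\sum_{s<t}\big(r_s-r(v_s,b_s,a)\big)\Big|.\tag{3}$$
We break ties between bids within $[0,v_t]$, as in Section 2, so that the bid is defined for every $G$. We read their conjecture as asking whether their $\widetilde O(\sqrt T)$ guarantee survives without continuity. The proofs of this section are in Appendix C.

**Theorem 5.1.** *There is an absolute constant $C$ such that this algorithm has regret at most $C\sqrt T\log T$ for all $G$, $F$, $\alpha_0$ and $T\ge2$.*

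By Theorem 4.3 and Proposition 4.4, no algorithm improves this worst-case bound by more than the logarithmic factor. The obstacle in the proof is that a bid at the lowest atom of $G$ reveals nothing about $\alpha_0$. A very similar algorithm fails for this reason.

**Example 5.2.** Let $v_t\equiv1$ and $\alpha_0=1$. Let $d_t=0$ with probability $3/4$ and $d_t=1/2$ otherwise. For $a<2/3$ we have $b^*(1,a)=0$, and this bid has regret $1/8$ per round.

Suppose that we replace (3) by the estimate $\min\{1,\sum_{s<t}y_s/\sum_{s<t}I(b_s)\}$, which discards the part of the reward that does not depend on $\alpha_0$. If $d_1=1/2$, the estimate is $4/7$ and never changes again. The regret is therefore at least $(T-1)/32$.

Under (3), the same event also leads to the bid $0$. However, the sum in (3) at $a=2/3$ now moves as a centered random walk started at $-1/12$, and the bidder escapes when it reaches $[0,\infty)$. The walk stays negative for $t$ steps with probability $\Omega(t^{-1/2})$ (Feller 1971, Chapter XII). So the original algorithm has regret $\Omega(\sqrt T)$ on this discontinuous instance.

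The noise in the allocation thus serves as exploration. The next lemma shows that there is always enough of it. Let $\sigma^2(a)$ be the variance over $d$ of the realized reward of the bid $b^*(v,a)$ under the true credibility, averaged over $v$.

**Lemma 5.3.** *For $0\le a\le a'\le1$, we have $\sigma(a')\le4\sigma(a)$. For $a\le\alpha_0$, we have $D(\alpha_0,J(a))\le2\sigma(a)$.*

## 6 Conclusion

With known competition, the cost of learning the seller's credibility ranges from a constant to about $\sqrt T$. Under Assumption 3.1, it is determined up to a logarithmic factor by the frequency of weak competition and the sensitivity of the optimal bid. It remains open to close this logarithmic gap outside the cases of Section 4, and to decide whether the logarithm in Theorem 5.1 is necessary.

---

# Supplementary Material

## A Missing Proofs of Sections 2 and 3

**Proof of Lemma 2.1.** The function $V(a)=\mathbb E\,r(v,b^*(v,a),a)$ is convex and Lipschitz on $[0,1]$, with subgradient $J(a)$ at $a$. Hence
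$$V(\alpha)=V(0)+\int_0^\alpha J(a)\,da=V(0)+\alpha J(0)+\int_{J(0)}^{J(1)}(\alpha-\theta(j))_+\,dj .$$
The regret of $b(\cdot)$ is $V(\alpha)-\alpha\iota$ plus a term independent of $\alpha$. Let $\bar\iota$ be the projection of $\iota$ onto $[J(0),J(1)]$. Then
$$D(\alpha,\iota)=\int_{J(0)}^{J(1)}(\alpha-\theta(j))_+\,dj-\int_{J(0)}^{\bar\iota}(\alpha-\theta(j))\,dj .$$
So the regret minus $D$ is affine in $\alpha$, with slope $\bar\iota-\iota$. It is minimized at $\alpha=0$ if the slope is positive, at $\alpha=1$ if it is negative, and at $\alpha=\theta(\iota)$ if it is zero. In each case $D$ vanishes at that point and the regret is non-negative. This proves the inequality.

For $b^*(\cdot,a)$, the slope is zero and the regret vanishes at $\alpha=a$. Since $D\ge0$, equality follows. ∎

In the rest of this appendix Assumption 3.1 holds. The function $h$ is non-decreasing and Lipschitz, $h(2u)\le4h(u)$, and $h(u)\ge u^2$ on $(0,1]$. The function
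$$\rho(x)=\frac{G(x)}{g(x)}=\frac{x}{q(x)}\int_0^1z^{\kappa-1}q(zx)\,dz$$
is positive on $(0,1]$, vanishes at $0$, and has a Lipschitz constant $L\ge1$. Put $\varepsilon=1/(2L)$.

**Lemma A.1.**

1. *The bid $b=b^*(v,a)$ satisfies $v=b+(1-a)\rho(b)$. In particular, $b\ge v/(1+L)$.*
2. *$J$ is strictly increasing on $[0,1]$ and Lipschitz on $[1-\varepsilon,\infty)$. It is Lipschitz everywhere if $G$ is log-concave or $F$ has a bounded density.*
3. *For integers $k\ge1$, $\omega(ku)\le k\omega(u)$. For $u\le1$,*
$$cu\le\omega(u)\le C\sup_{0<a\le1-\varepsilon}a[J(a+au)-J(a)].$$

*Proof.* (1) We have $\partial_br=g(b)[v-b-(1-a)\rho(b)]$. If $v>0$ and $a<1$, this is positive near $0$ and negative at $v$, so the maximizer is a stationary point. If $v=0$ or $a=1$, then $b=v$.

(2) For $v>0$, part 1 recovers $a$ from $b^*(v,a)$. So $b^*(v,\cdot)$ and $J$ are strictly increasing. For $a<a'$ with optimal bids $b\le b'$, part 1 gives
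$$b'-b=(a'-a)\rho(b)-(1-a')\big(\rho(b')-\rho(b)\big).$$
If $a'\ge1-\varepsilon$, this yields $b'-b\le2L(a'-a)$. If $G$ is log-concave, then $\rho$ is non-decreasing and $b'-b\le L(a'-a)$. Both bounds pass to $J$ because $I$ is $1$-Lipschitz.

Now let $F$ have density at most $B$. Since $Lg\ge G$ on $[0,1]$, (1) gives $b^*(v,a+\eta)\le b^*(v+L\eta,a)$ whenever both sides are defined. Let $\psi(v)=I(b^*(v,a))$ for $v\le1$ and $\psi(v)=1$ for $v>1$. This function is non-decreasing with values in $[0,1]$, so
$$J(a+\eta)-J(a)\le B\int_0^1[\psi(v+L\eta)-\psi(v)]\,dv\le BL\eta .$$

(3) The interval $[a,a+aku]$ is covered by the $k$ intervals $[a_i,a_i+a_iu]$ with $a_i=a(1+u)^i\ge a$ and $0\le i<k$. This gives the first claim.

Next, $[1/4,1/2]$ is covered by $\lceil1/u\rceil$ intervals $[a,a+au]$ with $a\in[1/4,1/2]$. Since $J(1/2)>J(1/4)$, the supremum over $a\le1-\varepsilon$ is at least $cu$. By part 2, the supremum over $a>1-\varepsilon$ is at most $Cu$. ∎

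**Proof of Lemma 3.3.** Let the credibilities be $\alpha_-$ and $\alpha_+=(1+u)\alpha_-$. The probability of losing is the same under both. After a win, the feedback is equivalent to $b-y/\alpha_+$. On $[0,b]$, this variable has sub-probability density $g(x)$ under $\alpha_+$ and $(1+u)g(x-u(b-x))$ under $\alpha_-$. Let $f=\sqrt g$, extended by zero outside $[0,1]$. Then
$$H^2\le u^2+\int_0^b\big[f(x)-f(x-u(b-x))\big]^2dx .$$
The shift $u(b-x)$ is at most $\eta=u+u(b-1)_+$. If $\eta>1/2$, the claim follows from $H^2\le1$. Otherwise we split the integral into three parts.

- The range $x\le2\eta$ contributes at most $C\eta^\kappa\le Ch(\eta)$.
- For $2\eta<x\le1$, both arguments lie in $[x/2,x]$, where $|f'|\le Cx^{(\kappa-3)/2}$ almost everywhere. This range contributes at most $C\eta^2\int_\eta^1x^{\kappa-3}dx\le Ch(\eta)$.
- For $x>1$, the integrand is bounded, and it vanishes unless $x\le1+u(b-1)$. This range contributes at most $Cu(b-1)_+$.

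Finally, $h(\eta)\le h(u)+Cu(b-1)_+$ because $h$ is Lipschitz. ∎

**Proof of Lemma 3.4.** After adjusting $c$, it suffices to treat $u\le1/4$. Since all $d_s>0$ almost surely, $\underline a_t<\alpha_0$.

If $\kappa=1$, then $w(b)=\infty$ for $b>0$, so $\hat\alpha_t=\underline a_t$. The event in the lemma then forces $d_s\ge ub_s$ for every $s<t$. Each of these events has conditional probability at most $1-\mathbb E\,G(uv/(1+L))\le1-cu$, which proves the claim.

Let $\kappa>1$. Fix a bid $b\in(0,1]$ and put $z=\min\{d/b,1\}$. On $(0,1)$, the density of $z$ is $b^\kappa z^{\kappa-1}q(bz)$. For $|x|\le1/4$, let $W_x=(1-z)/(z+x)$, with $W_x=\infty$ if $z+x\le0$. This is the round's summand in Algorithm 1 at $a=\alpha_0(1+x)$, and $w(b)=\mathbb EW_0<\infty$. Rounds with $b=0$ contribute nothing. Since the sum in Algorithm 1 is continuous and non-increasing in $a>\underline a_t$,
$$\hat\alpha_t\ge\alpha_0(1+u)\ \Rightarrow\ \sum_{s<t}\big(W_{u,s}-w(b_s)\big)\ge0,\qquad \hat\alpha_t\le\alpha_0(1-u)\ \Rightarrow\ \sum_{s<t}\big(W_{-u,s}-w(b_s)\big)\le0.\tag{4}$$
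We will use
$$u^2\,\mathbb E\Big[\frac{1-z}{z^2}\,\mathbb I\{z>u\}\Big]\ge cb^\kappa u^2\int_u^{1/2}z^{\kappa-3}dz\ge cb^\kappa h(u).\tag{5}$$

*Upper tail.* Let $Q=\mathbb E\frac{1-z}{z(z+u)}$. Then $w(b)-\mathbb EW_u=uQ$, $\mathbb EW_u^2\le Q$ and $uW_u\le1$. Using $e^x\le1+x+x^2$ on $[0,1]$, and then (5), we get
$$\log\mathbb Ee^{(u/2)(W_u-w(b))}\le-u^2Q/4\le-cb^\kappa h(u).$$

*Lower tail.* Choose a constant $\eta\in(0,1/2]$ with $\eta\max q/(\kappa-1)\le\min q/\kappa$, and put $\lambda=\eta u$. Since $\log x\le x-1$,
$$\log\mathbb Ee^{-\lambda(W_{-u}-w(b))}\le-\mathbb E\big[1-e^{-\lambda W_{-u}}-\lambda W_0\big].$$
On $\{z\le u\}$ the bracket is at least $1-\eta u/z$, whose integral over this event is non-negative by the choice of $\eta$. On $\{z>u\}$, the inequality $1-e^{-x}\ge x/(1+x)$ bounds the bracket below by
$$\lambda(1-z)\Big(\frac1{z-u+\lambda(1-z)}-\frac1z\Big)\ge\frac{\eta u^2(1-z)}{2z^2}.$$
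By (5), this log-moment is also at most $-cb^\kappa h(u)$.

Finally, $b_s\ge v_s/(1+L)$ and $\mathbb Ev^\kappa>0$. After averaging over $v_s$, each conditional exponential moment is therefore at most $e^{-ch(u)}$. Multiplying over rounds and applying Markov's inequality to (4) completes the proof. ∎

**Proof of Theorem 3.2.**

*Lower bound.* Fix a strategy $\pi$ and a finite $R>0$ that bounds its regret under every credibility. Since $N_T$ is non-increasing, Lemma A.1(3) shows that it suffices to prove
$$\frac{a\Delta}{\ell}\int_0^\ell uN_T(u)\,du\le CR,\qquad\text{where }\Delta=J(a+a\ell)-J(a),\tag{6}$$
for all $0<a\le1-\varepsilon$ and $0<\ell\le\varepsilon/4$.

Take $j\in(J(a),J(a+a\ell))$ and $u\in(0,\ell]$. By (2), the credibilities $\alpha_\pm=\theta(j)\pm au$ lie in
$$K=[a-a\ell,\ a+2a\ell]\subset(0,1-\varepsilon/2],$$
and their ratio is at most $1+4u$. By Lemma 3.3, a bid $b$ separates them by $H^2\le C_1(h(u)+u(b-1)_+)$ for some constant $C_1\ge1$. Put
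$$\gamma=\frac1{64C_1},\qquad u_0=\frac{\varepsilon\gamma}{16R}.$$
Suppose that $u\le u_0$, $t\le T$ and $t-1\le\gamma/h(u)$. Run the first $t-1$ rounds, but stop just before any bid that would make $\sum_s(b_s-1)_+$ exceed $\gamma/u$.

Along every path of this stopped experiment, the conditional values of $H^2$ sum to at most $2C_1\gamma=1/32$. The two laws of the stopped transcript then also satisfy $H^2\le1/32$. This follows by induction on the number of rounds, from $(1-x)(1-x')\ge1-x-x'$ and the fact that the seed and the values have the same law under both hypotheses. The total variation distance is thus at most $\sqrt{2H^2}\le1/4$.

For $b>1$ we have $r(v,b,\alpha)=r(v,1,\alpha)-(1-\alpha)(b-1)$. Hence $\mathbb E\sum_s(b_s-1)_+\le2R/\varepsilon$ under any $\alpha\in K$. By Markov's inequality, the experiment stops early with probability at most $2Ru/(\varepsilon\gamma)\le1/8$.

The quantity $\iota_t=\mathbb E_{t-1}I(b_t)$ is the same function of the transcript under both hypotheses. We conclude that
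$$\mathbb P_{\alpha_+}(\iota_t<j)+\mathbb P_{\alpha_-}(\iota_t\ge j)\ge1/2 .$$
This holds for at least $\gamma N_T(u)$ rounds $t$. Now integrate Lemma 2.1 over $\alpha\in K$, and substitute $\alpha=\theta(j)\pm au$ for each $j$:
$$3a\ell R\ \ge\ \int_K\mathrm{Regret}(\pi,\alpha)\,d\alpha\ \ge\ \frac\gamma2\,a^2\Delta\int_0^{\min\{\ell,u_0\}}uN_T(u)\,du .$$
So the range $u\le u_0$ contributes at most $6R/\gamma$ to (6). For $u_0<u\le\ell$ we have $uN_T(u)\le1/u_0$. Since $a\Delta\le1$, that range contributes at most $16R/(\varepsilon\gamma)$. This proves (6).

*Upper bound.* If $\alpha_0=0$, then $\hat\alpha_t=0$ for all $t$ and the regret is zero. Otherwise put $u_j=|\theta(j)-\alpha_0|/\alpha_0$. By Lemma 2.1, (2) and Lemma 3.4, the regret is at most
$$\int\alpha_0u_j\sum_{t=1}^T\mathbb P\big(|\hat\alpha_t-\alpha_0|\ge u_j\alpha_0\big)\,dj\ \le\ C\int\alpha_0u_jN_T(u_j)\,dj,$$
where we integrate over the $j$ with $u_j>0$. The part with $u_j\ge1/2$ is at most a constant. For $u\le1/2$, the set $\{j:u_j<u\}$ has length at most
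$$J(\alpha_0+\alpha_0u)-J(\alpha_0-\alpha_0u)\le2\omega(4u)/\alpha_0\le8\omega(u)/\alpha_0 .$$
Splitting the remaining $u_j$ into dyadic ranges bounds the regret by
$$C+C\sum_{k\ge1}2^{-k}\omega(2^{-k})N_T(2^{-k-1})\le C\int_0^1\omega(u)N_T(u)\,du,$$
where the last step uses Lemma A.1(3) and $N_T\ge1$.

*Comparison.* Let $A$ be the supremum in the theorem. Since $N_T$ is non-increasing, $u\,\omega(u)N_T(u)\le2A$ for all $u\le1$, and in particular $A\ge\omega(1)/2>0$. Splitting at $u=1/T$ gives $\int_0^1\omega N_T\le1+2A\log T=O(A\log T)$. ∎

## B Missing Proofs of Section 4

**Proof of Theorem 4.1.** Since $g\ge B_1$ near $0$, we have $w(b)=\infty$ for $b>0$. Hence $\hat\alpha_t=\underline a_t\le\alpha_0$, and we may assume $\alpha_0>0$.

Comparing $b^*(v,0)$ with the bid $v/2$ gives $vB_2\,b^*(v,0)\ge B_1v^2/4$. By monotonicity, $b_s\ge B_1v_s/(4B_2)$. For $0<u\le1$, the event $\hat\alpha_t\le\alpha_0(1-u)$ forces $d_s\ge ub_s$ for all $s<t$. Therefore
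$$\sum_{t\ge1}\mathbb P\big(\hat\alpha_t\le\alpha_0(1-u)\big)\le\sum_{t\ge1}\Big(1-\frac{B_1^2u\,\mathbb Ev}{4B_2}\Big)^{t-1}=\frac{4B_2}{B_1^2u\,\mathbb Ev}.$$
By Lemma 2.1 and (2), a threshold $\theta(j)=\alpha_0(1-u)$ contributes at most $\alpha_0u$ times this sum. Thresholds at or above $\alpha_0$ contribute nothing. The range of $j$ has length at most $\mathbb E\,I(v)\le B_2\mathbb Ev/2$, which gives the bound. ∎

**Proof of Theorem 4.2.** Taking $\ell=1$ in Theorem 3.2 gives $R_T\ge c\int_0^1uN_T(u)\,du$. Under either additional condition, Lemma A.1(2) gives $\omega(u)\le Cu$, so the upper bound has the same order. Let $\delta$ solve $h(\delta)=1/T$. Then
$$\int_0^1uN_T(u)\,du=\frac{T\delta^2}2+\int_\delta^1\frac{u}{h(u)}\,du .$$
The first term is at most $1/2$. The second is of order $1$, $\log\log T$ or $\log T$ when $\kappa<2$, $\kappa=2$ or $\kappa>2$, respectively. ∎

**Proof of Theorem 4.3.** Write $b(a)=b^*(v,a)$, with $b(a)=v$ for $a>1$. Its values lie in $[v/(1+L),v]$. On this interval $\phi$ is analytic and $I'=G$ is bounded away from zero. Thus
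$$\omega(u)\asymp\sup_{a>0}a\,[b(a+au)-b(a)].$$
We claim that $\omega(u)\asymp u^\beta$ on $(0,1]$, where $\beta=0$ for type $\infty$ and $\beta=1/(2m+1)$ for type $m$. For type $\infty$ this is immediate.

Otherwise $b$ is continuous on $(0,1]$, with continuity at $1$ given by Lemma A.1(1). It is then the inverse of $\phi$ on $(b(0+),v]$. So $\phi$ is increasing there, and by analyticity it has finitely many critical points. None is at $v$, since $\phi'(v)=g(v)/G(v)>0$. At the critical point with value $a_i\in(0,1)$, the zero of $\phi-a_i$ has a finite odd order $k_i$, and $b'(a)\asymp|a-a_i|^{1/k_i-1}$ nearby.

At the left end, $\phi(b(0+))=0$, so $\phi/\phi'$ is bounded nearby. Equivalently, $ab'(a)$ is bounded on some interval $(0,2a_0]$. Hence the values $a\le a_0$ contribute $O(u)$ to the supremum. On $[a_0,1]$, the derivative $b'$ is bounded away from the points $a_i$, and integrating it gives $\omega(u)\le Cu^\beta$. The reverse bound comes from the $a_i$ of largest order, or from Lemma A.1(3) if $m=0$. This proves the claim.

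For $\beta=1$, the proof of Theorem 4.2 applies. For $\beta<1$, let $h(\delta)=1/T$, so that $\delta\asymp\delta_T$. Theorem 3.2 with $\ell=\delta$ gives
$$cT\delta^{1+\beta}\le R_T\le C\Big(T\delta^{1+\beta}+\int_\delta^1\frac{u^\beta}{h(u)}\,du\Big).\tag{7}$$
Since $1+\beta<\min\{\kappa,2\}$, the integral is $O(\delta^{1+\beta}/h(\delta))=O(T\delta^{1+\beta})$. ∎

**Proof of Proposition 4.4.** Both functions $\rho$ are analytic, with $\rho(0)=0$ and $\rho'(0)=1/\kappa$. We check below that they are positive on $(0,1]$. Then $1/\rho(x)-\kappa/x$ is analytic on $[0,1]$, so $G(x)/x^\kappa$ is positive and analytic. Since $g=G/\rho$, the instance is analytic. For $\kappa=n$, the distribution function $G^{1/n}$ has the positive analytic density $G^{1/n}/(n\rho)$.

Put $Q(x)=\rho(x)/(1-x)$ on $[0,1)$. Then $\phi=1-1/Q$, and $Q(b^*(1,a))=1/(1-a)$ for $a<1$.

For the first choice, let $\lambda=4m+1-1/(2\kappa)$. Then
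$$Q'(x)=\frac{2(1-2x)^{2m}e^{\lambda x}}{1-x}\Big[4m+2-\lambda(1-2x)-\frac{1-2x}{1-x}\Big],$$
and the bracket is at least $1/(2\kappa)$. So $Q$ increases strictly from $Q(0)=0$. Together with $\rho(1)=2e^\lambda$, this gives positivity. It also shows that $b^*(1,\cdot)=\phi^{-1}$ is continuous. The only possible critical point of $\phi$ is $1/2$, where $\phi-1/2$ has a zero of order $2m+1$. The type is therefore $m$.

For the second choice, positivity is clear. For $x\ge1/4$ we have $Q(x)\ge1+1/(3\kappa)$, so $b^*(1,a)<1/4$ for small $a>0$. Also $b^*(1,a)\to1$ as $a\to1$. If $b^*(1,\cdot)$ were continuous on $(0,1)$, it would pass through $1/4$ and then $1/2$, which would force $Q(1/4)<Q(1/2)$. But
$$Q(1/4)=5+\frac1{3\kappa}>4+\frac1\kappa=Q(1/2).$$
So the type is $\infty$. For $1<\kappa<2$, the argument for (7) applies with $\beta=0$ and $\delta=T^{-1/\kappa}$. ∎

## C Missing Proofs of Section 5

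All constants in this appendix are absolute.

**Proof of Lemma 5.3.** Fix $v$ and let $b=b^*(v,a)$. Take any $b'\in[b,v]$, and let $X$ and $X'$ be the realized rewards of $b$ and $b'$. Put
$$P=G(b),\qquad \delta=v-b,\qquad \tau=\delta\sqrt{P(1-P)}.$$
Since $X\ge\delta$ after a win and $X=0$ after a loss, the standard deviation of $X$ satisfies $\mathrm{sd}(X)\ge\tau$. Moreover,
$$X'-X=-(1-\alpha_0)(b'-b)\,\mathbb I\{d\le b\}+Y,\qquad 0\le Y\le(v-d)_+\,\mathbb I\{d>b\}.$$
The first term is non-positive, and its standard deviation is at most $\tau$.

For $x\in[b,v]$, the optimality of $b$ and the inequality $I(x)\ge I(b)$ give $(v-x)G(x)\le\delta P$. Hence
$$\mathbb EY^2\le\int_0^\delta2z\,G(v-z)\,dz\le2\delta^2P .$$
Also $\mathbb EY^2\le\delta^2(1-P)$. Since $\min\{2P,1-P\}\le3P(1-P)$, we get $\mathbb EY^2\le3\tau^2$. It follows that
$$\mathrm{sd}(X')\le(2+\sqrt3)\,\mathrm{sd}(X),\qquad \mathbb E(X'-X)\le\sqrt3\,\mathrm{sd}(X).$$
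For the first claim, take $b'=b^*(v,a')$, square, and average over $v$. For the second, take $b'=b^*(v,\alpha_0)$, average over $v$, and apply Lemma 2.1 and Jensen's inequality. ∎

**Lemma C.1.** *Let $Z_1\ge-1$ and $Z_t=Z_{t-1}+\xi_t+\zeta_t$, with adapted increments satisfying $|\xi_t|\le1$, $\mathbb E_{t-1}\xi_t=0$ and $0\le\zeta_t\le1$. Suppose that each round $t\in\{2,\ldots,T\}$ is labeled low or high on the basis of the past, and that for some $\sigma,\gamma>0$:*

- *in low rounds, $Z_{t-1}\le0$ and $\mathbb E_{t-1}\xi_t^2\ge\sigma^2$;*
- *in high rounds, $\mathbb E_{t-1}\zeta_t\ge\gamma$ and $\mathbb E_{t-1}\xi_t^2\le16\sigma^2$.*

*Then the expected number of low rounds is at most $80\sqrt T\,(1/\sigma+\sigma/\gamma)$.*

*Proof.* Let $\Lambda=\sigma\sqrt T$. If $\Lambda<3$, then $T<3\sqrt T/\sigma$ and we are done. Otherwise put $\lambda=\min\{1/5,\gamma/(16\sigma^2)\}$ and define
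$$\psi(z)=\begin{cases}(z+\Lambda)_+/(\Lambda+1),&z\le1,\\ e^{-\lambda(z-1)},&z>1,\end{cases}\qquad \Phi(z)=\int_z^\infty\psi(x)\,dx .$$
The potential $\Phi$ is non-negative, non-increasing, and concave on $(-\infty,1]$. It satisfies $\Phi''=-1/(\Lambda+1)$ on $(-\Lambda,1)$ and $\Phi''\le\lambda\psi$ almost everywhere. Write $z=Z_{t-1}$.

If $z\le0$, then $\mathbb E_{t-1}\Phi(Z_t)\le\mathbb E_{t-1}\Phi(z+\xi_t)\le\Phi(z)$. If in addition the round is low and $z\ge1-\Lambda$, the expected decrease is at least $\sigma^2/(2\Lambda+2)$.

If $z>0$, the round is high. Let $\psi_0$ be the minimum of $\psi$ on $[z-1,z+2]$. Since $\Lambda\ge3$ and $e^{3\lambda}<2$, the maximum on this interval is at most $2\psi_0$. We have $\Phi(Z_t)\le\Phi(z+\xi_t)-\psi_0\zeta_t$, so Taylor's formula gives
$$\mathbb E_{t-1}\Phi(Z_t)-\Phi(z)\le16\lambda\psi_0\sigma^2-\psi_0\gamma\le0 .$$

Thus $\Phi(Z_t)$ is a non-negative supermartingale, and
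$$\Phi(Z_1)\le2+1/\lambda\le B:=7+16\sigma^2/\gamma .$$
The expected number of low rounds with $Z_{t-1}\ge1-\Lambda$ is at most $(2\Lambda+2)B/\sigma^2\le3B\sqrt T/\sigma$. Since $\Phi(1-\Lambda)\ge\Lambda/2$, Markov's inequality bounds the expected number of rounds with $Z_{t-1}<1-\Lambda$ by $2BT/\Lambda=2B\sqrt T/\sigma$. Adding the two bounds proves the lemma. ∎

**Proof of Theorem 5.1.** The first round costs at most $2$. If $I(1)=0$, every bid in $[0,v]$ is optimal and there is no further regret. So assume $I(1)>0$, and define
$$\xi_t=r_t-r(v_t,b_t,\alpha_0),\qquad M_t=\sum_{s\le t}\xi_s,\qquad S_t=\sum_{s\le t}I(b_s)>0 .$$
The $\xi_t$ are martingale differences with $|\xi_t|\le1$. For $t\ge2$, the estimate $\widetilde\alpha_t$ is the projection of $\alpha_0+M_{t-1}/S_{t-1}$ onto $[0,1]$, and
$$\mathbb E_{t-1}I(b_t)=J(\widetilde\alpha_t),\qquad \mathbb E_{t-1}\xi_t^2=\sigma^2(\widetilde\alpha_t).$$

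For $j\in(J(0),J(1))$, put $u_j=|\theta(j)-\alpha_0|$. Let $\nu_j$ be the expected number of rounds $t\ge2$ on the wrong side of $j$. These are the rounds with $J(\widetilde\alpha_t)\ge j$ if $\theta(j)>\alpha_0$, and those with $J(\widetilde\alpha_t)<j$ otherwise. By Lemma 2.1, the regret after round $1$ equals $\int u_j\nu_j\,dj$.

*Thresholds above $\alpha_0$.* Let $M^*=\max_{t\le T}|M_t|$. In every round counted by $\nu_j$, (2) gives $u_jS_{t-1}\le M_{t-1}\le M^*$. Applying this to the last such round shows that the sum of $I(b_t)$ over these rounds is at most $M^*/u_j+1$. Each term has conditional mean at least $j$. By Doob's inequality,
$$u_j\,j\,\nu_j\le\mathbb EM^*+1\le3\sqrt T.\tag{8}$$

*Thresholds below $\alpha_0$.* Define
$$\Delta(j)=\int_j^{J(1)}(\alpha_0-\theta(i))_+\,di,\qquad \sigma_j=\inf\{\sigma(a):J(a)<j\}\le1 .$$
If $J(a)<j$, then $a<\alpha_0$ and $D(\alpha_0,J(a))\ge\Delta(j)$. Lemma 5.3 therefore gives $\sigma_j\ge\Delta(j)/2$, which is positive for all but at most one of these $j$.

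Apply Lemma C.1 to $Z_t=M_t+u_jS_t$, with $\zeta_t=u_jI(b_t)$, and call round $t$ low if $J(\widetilde\alpha_t)<j$.

- In a low round, $\widetilde\alpha_t\le\theta(j)<1$. Hence $Z_{t-1}\le0$. Also $\sigma(\widetilde\alpha_t)\ge\sigma_j$.
- In a high round, $\mathbb E_{t-1}\zeta_t\ge u_jj$. Also $\widetilde\alpha_t$ exceeds every $a$ with $J(a)<j$, so $\sigma(\widetilde\alpha_t)\le4\sigma_j$ by Lemma 5.3.

Taking $\sigma=\sigma_j$ and $\gamma=u_jj$ gives
$$u_j\nu_j\le80\sqrt T\Big(\frac{2u_j}{\Delta(j)}+\frac1j\Big).\tag{9}$$

*Integration.* Let $\chi(x)=\min\{T,160\sqrt T/x\}$. Since $\nu_j\le T$ and $u_j\le1$, inequalities (8) and (9) imply, for almost every $j$,
$$u_j\nu_j\le\chi(j)+\mathbb I\{\theta(j)<\alpha_0\}\,u_j\,\chi(\Delta(j)).$$
Both $j$ and $\Delta(j)$ lie in $[0,1]$, and $\Delta'(j)=-u_j$ almost everywhere on $\{\theta(j)<\alpha_0\}$. Changing variables in the second term, the total regret is at most
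$$2+2\int_0^1\chi(x)\,dx=O(\sqrt T\log T).\qquad∎$$
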